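\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\TT}{\mathbb T}
\newcommand{\OO}{\mathcal O}
\newcommand{\bx}{\mathbf x}
\newcommand{\ph}{\operatorname{phase}}

\begin{document}

\title[List Phase Retrieval and Phaseless Reconstruction]{The Minimal Number of Vectors for List Phase Retrieval and Phaseless Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovering every signal in $\CC^m$ from the magnitudes of its frame coefficients takes about $4m$ vectors. We ask how many are needed to narrow every signal, or only its phases, down to a list of $L$ candidates. We prove three results: (1) If $L+1$ is a prime power, the minimal number for listing the signal is $(2+2/L)m+O(\log m)$, and the lower bound holds even for arbitrary continuous measurements; (2) If $L+1$ is prime, listing only the phases saves at most $O(\log m)$ vectors; (3) Even weak phase retrieval up to a list requires $(2+c_L)m$ vectors for large $m$, with $c_L>0$. The lower bounds come from a Borsuk--Ulam theorem proved with Morava $E$-theory. Up to a logarithmic term, it extends the Atiyah--Hirzebruch non-embedding theorem for complex projective spaces from double points to $p^k$-fold points.
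\end{abstract}

\maketitle

\section{Introduction}

In optics, crystallography and quantum tomography, detectors record intensities and lose phases. Balan, Casazza and Edidin \cite{BCE} asked how many frame vectors it takes for the intensities to determine every signal up to a global phase. In $\RR^m$ the answer is $2m-1$. In $\CC^m$, a generic family of $4m-4$ vectors suffices \cite{CEHV}, and Heinosaari, Mazzarella and Wolf \cite{HMW} showed that every family needs $4m-O(\log m)$. Both numbers are about twice the number of real unknowns. The factor of two disappears if an exceptional set of signals is given up \cite{BCE,Xu}.

Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain \cite{BCGJT} tried to remove this factor while keeping a guarantee for every signal. Asking only for the phases of the coordinates gains nothing \cite{BCNT}. So they studied \emph{weak phase retrieval}, in which the phases of two signals are compared only where both are nonzero. They hoped that $m+1$ vectors would suffice in $\RR^m$, but proved that $2m-2$ are necessary. See \cite{CA} for later work.

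In this paper we pursue their question by weakening uniqueness as well. The measurements are only required to confine each signal, or its phases, to a list of $L$ candidates. A dimension count shows that $(2+2/L)m$ generic vectors do this in $\CC^m$, so long lists remove almost all of the factor of two. The difficulty is to decide whether a specially designed frame can do much better than a generic one. Our main result is the following.

\begin{theorem}\label{T:main}
Let $L+1$ be a prime power. The minimal number of vectors in $\CC^m$ whose intensity measurements determine every signal up to a global phase and a list of $L$ candidates is
\[ \Big(2+\frac2L\Big)m+O_L(\log m). \]
The lower bound also holds for projections, and for any continuous real-valued measurements that do not depend on the global phase.
\end{theorem}

Thus two candidates cost $3m$ vectors, three cost $8m/3$ and four cost $5m/2$, up to logarithmic terms. It also follows that the best frames of redundancy $2+\epsilon$ in high dimensions have list size asymptotic to $2/\epsilon$ as $\epsilon\to0$. When $L+1$ is prime we prove the same bound for lists of phases, and a smaller bound of the same kind for weak phase retrieval.

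The case $L=1$ is due to \cite{HMW} and rests on non-embedding theorems for $\CC P^{m-1}$ going back to Atiyah and Hirzebruch \cite{AH}. For $L\ge2$ the closest earlier work is that of Karasev \cite{Ka} and of Blagojevi\'c and Karasev \cite{BK}, who detect $q$-fold points of continuous maps with mod $p$ characteristic classes. When $q=L+1$ is a power of $p=2$ or an odd prime $p$, Corollaries 1.7 and 1.8 of \cite{BK} give the bound above in the sparse set of dimensions $m\approx(1-1/q)p^\ell$. When $m$ is a power of $p$, they give nothing beyond $2m$. Our bound holds in all dimensions and for all prime powers. In these cases it answers \cite[Question 1.9]{BK} for complex projective spaces, up to a logarithmic term.

Several ideas in the proof are borrowed. The use of the group $\FF_p^k$ follows \"Ozaydin \cite{Oz}, the ideal attached to a product of spheres follows Fadell and Husseini \cite{FH}, and Euler classes in complex oriented cohomology theories are a standard tool for non-immersion theorems \cite{Da}. The new step is a normal form for the Euler classes in a ring of characteristic zero (Lemma \ref{L:normal}). There the binomial coefficients that vanish mod $p$ cost only their $p$-adic valuation, which is logarithmic.

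Section \ref{s:prelim} contains the definitions and the results we quote. In Section \ref{s:BU} we prove the Borsuk--Ulam theorem. Theorem \ref{T:main} is proved in Section \ref{s:phaseless}, and lists of phases are treated in Section \ref{s:weak}. Section \ref{s:examples} gives examples and states what remains open.

\section{Preliminaries}\label{s:prelim}

In this section we fix notation and state the known results that we use. We write $\HH^m$ for $\RR^m$ or $\CC^m$, $x(l)$ for the $l$th coordinate of $x$, and $\TT$ for the unit circle. We put $\ph(z)=z/|z|$ and $\ph(0)=0$.

\begin{definition}
Vectors $x,y\in\HH^m$ are {\bf equivalent} if $x=\theta y$ with $|\theta|=1$. They {\bf have the same phase} if there is a $|\theta|=1$ with $\ph x(l)=\theta\ph y(l)$ for all $l$. They {\bf weakly have the same phase} if this is required only when $x(l)\neq0\neq y(l)$.
\end{definition}

\begin{definition}
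A family $\Phi=\{\phi_i\}_{i=1}^n$ in $\HH^m$ does {\bf $L$-list phaseless reconstruction} if, whenever $x_0,\ldots,x_L\in\HH^m$ satisfy
\begin{equation}\label{E:equal}
|\langle x_0,\phi_i\rangle|=\cdots=|\langle x_L,\phi_i\rangle|\quad\text{for all }i=1,\ldots,n,
\end{equation}
two of them are equivalent. It does {\bf $L$-list phase retrieval} if two of them always have the same phase, and {\bf $L$-list weak phase retrieval} if two of them always weakly have the same phase.
\end{definition}

Each property implies the next, and $L=1$ gives the notions in \cite{BCGJT}. Recall that $\Phi$ has the {\bf complement property} if there are no nonzero $u,v$ with $\langle u,\phi_i\rangle\langle v,\phi_i\rangle=0$ for all $i$. A statement holds for {\bf generic} $\Phi$ if it holds outside a semialgebraic set of lower dimension.

Throughout, $p$ is a prime, $k\ge1$ and
\[ q=p^k,\qquad \Gamma=\FF_p^k,\qquad G=\TT\times\Gamma. \]
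The characters of $\Gamma$ are $\chi_a(\gamma)=e^{2\pi i\,a\cdot\gamma/p}$ for $a\in\Gamma$. In a ring, $a\sim b$ means that $a$ is a unit times $b$.

Let $\OO$ be the ring of Witt vectors of $\overline{\FF}_p$. It is a complete discrete valuation ring of characteristic zero with uniformizer $p$. We use Morava $E$-theory of height $k$ through the next two theorems.

\begin{theorem}[{\cite{Re}, \cite[\S5]{HKR}}]\label{T:E}
There is a multiplicative, $2$-periodic, complex oriented cohomology theory $E$ with $E^0=\OO[[u_1,\ldots,u_{k-1}]]$ and $E^1=0$, whose formal group law $F$ is the universal deformation of a formal group law of height $k$ over $\overline{\FF}_p$. The series $[p]_F(X)$ is a unit times a monic polynomial $Q(X)$ of degree $q$. Moreover, $E^1(BG)=0$ and $E^0(BG)=A$, where
\[ A=A_0[[\xi]],\qquad A_0=E^0[[t_1,\ldots,t_k]]/\big([p]_F(t_1),\ldots,[p]_F(t_k)\big). \]
The character $(\theta,\gamma)\mapsto\chi_a(\gamma)$ has Euler class $t_a=[a_1]_F(t_1)+_F\cdots+_F[a_k]_F(t_k)$, and $(\theta,\gamma)\mapsto\theta\chi_a(\gamma)$ has Euler class $\xi+_Ft_a$.
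\end{theorem}

Let $J\subset A_0$ be the ideal generated by the coefficients of $Q(X)-\prod_{a\in\Gamma}(X-t_a)$, and put
\[ R_0=A_0/J,\qquad R=A/JA=R_0[[\xi]],\qquad \eta=\prod_{a\ne0}t_a. \]
The ring $R_0$ is Drinfeld's ring of level $p$ structures.

\begin{theorem}\label{T:Dr}
\ 
\begin{enumerate}
\item {\rm(\cite[Proposition 4.3]{Dr})} $R_0$ is a complete regular local ring of dimension $k$, with maximal ideal $(t_1,\ldots,t_k)$ and residue field $\overline{\FF}_p$.
\item {\rm(\cite{Lu}; see \cite{St} for this generality)} For each subgroup $H\subset\Gamma$, the series $\prod_{a\in H}(X+_Ft_a)$ is a homomorphism from $F$ to a formal group law over $R_0$.
\end{enumerate}
\end{theorem}

We record two standard consequences of the definition of $J$.

\begin{lemma}\label{L:eta}
We have $\eta\sim p$ in $R$, and $\eta J=0$ in $A_0$.
\end{lemma}

\begin{proof}
Over $R_0$ we have $[p]_F(X)\sim\prod_a(X-t_a)$. Comparing linear coefficients gives $\eta\sim p$.

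In $A_0$ we have $t_a-t_b\sim t_{a-b}$, so these differences are units in $A_0[1/\eta]$ for $a\ne b$. The polynomial $Q(X)-\prod_a(X-t_a)$ has degree less than $q$ and vanishes at every $t_a$, so it is zero over $A_0[1/\eta]$. Hence each element of $J$ is killed by a power of $\eta$, and each element of $\eta J$ is nilpotent. But $A_0$ is reduced: it is free over $E^0$, and it is \'etale over $E^0$ after inverting $p$, because the derivative of $[p]_F$ is $p$ times a unit.
\end{proof}

\section{A Borsuk--Ulam Theorem}\label{s:BU}

In this section we prove the topological result behind our complex lower bounds. Let $V^m$ be the space of tuples $\bx=(x_\gamma)_{\gamma\in\Gamma}$ of vectors in $\CC^m$. The group $G$ acts on it by
\[ ((\theta,\delta)\bx)_\gamma=\theta\, x_{\gamma+\delta}. \]
Expand $x_\gamma=\sum_{a\in\Gamma}\chi_a(\gamma)y_a$ and put $\|\bx\|^2=\sum_a\|y_a\|^2$. The element $(\theta,\delta)$ multiplies $y_a$ by $\theta\chi_a(\delta)$.

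Let $D_0=\{0\}$, and for $1\le j\le k$ let $D_j$ be the set of $a\in\Gamma$ whose last nonzero entry is the $j$th. Then $|D_j|=(p-1)p^{j-1}$ for $j\ge1$. We call $(y_a)_{a\in D_j}$ the $j$th {\bf block} of $\bx$. This gives a decomposition $V^m=V_0^m\oplus\cdots\oplus V_k^m$, and we consider the product of unit spheres
\[ Y^m=S(V_0^m)\times\cdots\times S(V_k^m). \]
If the first nonzero entry of $\delta\in\Gamma$ is the $j$th, then
\begin{equation}\label{E:block}
\chi_a(\delta)\ne1\quad\text{for all }a\in D_j.
\end{equation}
In particular, a tuple with all blocks nonzero has trivial stabilizer in $G$.

Finally, let $W=\CC^\Gamma/\{\text{constants}\}\cong\bigoplus_{a\ne0}\chi_a$, with $\TT$ acting trivially, and put
\[ \kappa=\kappa(m,q)=\frac{qm}{q-1}-k\log_p(2m)-q-3^{k+1}. \]

\begin{theorem}\label{T:BU}
If $0\le N\le\kappa(m,q)$ and $m'\ge0$, then every continuous $G$-equivariant map $Y^{m+m'}\to W^{\oplus N}\oplus V^{m'}$ has a zero.
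\end{theorem}

The Euler class of $W$ is $\eta$, and that of $V_j^m$ is $h_j^m$, where
\[ h_j=\prod_{a\in D_j}(\xi+_Ft_a). \]
The next lemma shows that these classes are related through the polynomial
\[ P(Z_0,\ldots,Z_k)=\prod_{j=1}^k\big(Z_j-(Z_0Z_1\cdots Z_{j-1})^{p-1}\big). \]
If $Z_j$ is given weight $|D_j|$, then $P$ is homogeneous of weight $q-1$.

\begin{lemma}\label{L:normal}
The elements $h_0,\ldots,h_k$ form a system of parameters, and hence a regular sequence, in $R$. There are $z_j\sim h_j$ in $R$ with $p=P(z_0,\ldots,z_k)$.
\end{lemma}

\begin{proof}
A prime ideal $\mathfrak p$ containing all the $h_j$ contains $\xi=h_0$. For each $j\ge1$ it therefore contains some $t_a$ with $a\in D_j$. These $k$ indices form a basis of $\Gamma$, and $\{a:t_a\in\mathfrak p\}$ is a subgroup. So $\mathfrak p$ is the maximal ideal. As $R$ is regular of dimension $k+1$, the first claim follows.

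Fix $j\ge1$ and put $c_j=\prod_{a\in D_j}t_a$. By Theorem \ref{T:Dr}(2), applied to the subgroup $H=D_0\cup\cdots\cup D_{j-1}$, the series $g(X)=\prod_{a\in H}(X+_Ft_a)$ is a homomorphism $F\to F'$. Put $w=g(\xi)=h_0\cdots h_{j-1}$ and $\tau=g(t_j)$. Then $[p]_{F'}(\tau)=0$. Since $D_j$ is a union of $p-1$ cosets of $H$,
\[ h_j=\prod_{i=1}^{p-1}\big(w+_{F'}[i]_{F'}(\tau)\big),\qquad c_j=\prod_{i=1}^{p-1}[i]_{F'}(\tau)\sim\tau^{p-1}. \]
Let $\omega$ run over the $(p-1)$st roots of unity in $\mathbb Z_p$, and put
\[ \ell(X)=\frac1{p-1}\sum_\omega\omega^{-1}[\omega]_{F'}(X)=X+\cdots. \]
Then $\ell([\omega]_{F'}(X))=\omega\ell(X)$. Since $[p]_{F'}(\tau)=0$, the elements $[-i]_{F'}(\tau)$ are the elements $[\omega]_{F'}(\tau)$ in some order. Also $X-_{F'}Y\sim\ell(X)-\ell(Y)$. Therefore
\[ h_j\sim\prod_\omega\big(\ell(w)-\omega\ell(\tau)\big)=\ell(w)^{p-1}-\ell(\tau)^{p-1}. \]
So $h_j$ is a unit times $(h_0\cdots h_{j-1})^{p-1}$ plus a unit times $c_j$.

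Starting from $z_0=h_0$, we can thus choose $z_j\sim h_j$ successively so that $z_j-(z_0\cdots z_{j-1})^{p-1}\sim c_j$. Then $P(z)\sim\eta\sim p$, say $p=uP(z)$. By Hensel's lemma, $u=\lambda^{q-1}$ for a unit $\lambda\in R$. Replacing $z_j$ by $\lambda^{|D_j|}z_j$ gives $p=P(z)$.
\end{proof}

\begin{lemma}\label{L:power}
If $p^N\in(h_0^m,\ldots,h_k^m)$ in $R$, then
\[ N>\frac{qm}{q-1}-k\log_p(2m)-q. \]
\end{lemma}

\begin{proof}
The ring $R'=\OO[[Z_0,\ldots,Z_k]]/(p-P)$ is complete and regular of dimension $k+1$. By Lemma \ref{L:normal}, $Z_j\mapsto z_j$ defines a homomorphism $R'\to R$. The residue fields agree and the $z_j$ are a system of parameters, so $R$ is a finite $R'$-module of depth $k+1$. By the Auslander--Buchsbaum formula it is free. Hence $P^N=p^N$ lies in $(Z_0^m,\ldots,Z_k^m)$ already in $R'$. In other words,
\[ P^N\in(p-P)\Lambda,\qquad\text{where }\Lambda=\OO[Z_0,\ldots,Z_k]/(Z_0^m,\ldots,Z_k^m). \]
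The ring $\Lambda$ is graded and free over $\OO$, and $P$ is nilpotent in it. Dividing by $p-P$ in $\Lambda[1/p]$ gives $\sum_{i\ge0}P^{N+i}/p^{i+1}\in\Lambda$. The terms have different weights, so
\begin{equation}\label{E:div}
P^{N+i}\in p^{i+1}\Lambda\quad\text{for all }i\ge0.
\end{equation}

Put $r=\lfloor(m-1)/(q-1)\rfloor$, so that $\frac{qm}{q-1}-q\le qr\le2m$. If $N>qr$ we are done. Otherwise, expand
\[ P^{qr}=\sum_{i_1,\ldots,i_k}\ \prod_{j=1}^k(-1)^{i_j}\binom{qr}{i_j}Z_j^{qr-i_j}(Z_0\cdots Z_{j-1})^{(p-1)i_j}. \]
Different indices give different monomials, since $i_k,i_{k-1},\ldots$ can be read off in turn from the exponents of $Z_k,Z_{k-1},\ldots$. The choice $i_j=p^{k-j}r$ gives $(Z_0\cdots Z_k)^{(q-1)r}$, which is nonzero in $\Lambda$. By \eqref{E:div},
\[ p^{qr-N+1}\ \text{ divides }\ \prod_{j=1}^k\binom{qr}{p^{k-j}r}. \]
By Kummer's theorem each factor has $p$-adic valuation at most $\log_p(2m)$. So $N\ge qr+1-k\log_p(2m)$.
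\end{proof}

The $h_j$ need not form a regular sequence in $A$. The next lemma shows that this costs only a power of $\eta$ independent of the dimension. We write $E_G^*(X)=E^*(EG\times_GX)$.

\begin{lemma}\label{L:gysin}
Let $M\ge1$. If $z\in A$ maps to zero in $E_G^0(Y^M)$, then $\eta^{3^{k+1}}z\in(h_0^M,\ldots,h_k^M)$ in $A$.
\end{lemma}

\begin{proof}
Put $e_j=h_j^M$, $I_j=(e_0,\ldots,e_j)\subset A$ and $Y_j=S(V_0^M)\times\cdots\times S(V_j^M)$. Let $I_{-1}=0$ and let $Y_{-1}$ be a point. The ideal $I_j$ maps to zero in $E_G^0(Y_j)$. Since the $e_j$ form a regular sequence in $R=A/JA$ and $\eta J=0$, for $b\in A$ we have
\begin{equation}\label{E:almost}
e_jb\in I_{j-1}\ \Longrightarrow\ \eta b\in I_{j-1}.
\end{equation}
We prove by induction on $j$ that the following hold with $c=(3^{j+1}-1)/2$:
\begin{enumerate}
\item[(a)] $\eta^cE_G^1(Y_j)=0$;
\item[(b)] $\eta^cE_G^0(Y_j)$ lies in the image of $A$;
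\item[(c)] if $z\in A$ maps to zero in $E_G^0(Y_j)$, then $\eta^cz\in I_j$.
\end{enumerate}
The case $j=-1$ is Theorem \ref{T:E}. Assume (a)--(c) for $j-1$ with constant $c$. We prove them for $j$ with constant $3c+1$, using the Gysin sequence
\[ E_G^*(Y_{j-1})\xrightarrow{e_j}E_G^*(Y_{j-1})\to E_G^*(Y_j)\xrightarrow{\partial}E_G^{*+1}(Y_{j-1})\xrightarrow{e_j}E_G^{*+1}(Y_{j-1}). \]

(a) Let $w\in E_G^1(Y_j)$. Then $\eta^c\partial w$ is the image of some $b\in A$. Since $e_j\partial w=0$, we get $\eta^ce_jb\in I_{j-1}$, and so $\eta^{c+1}b\in I_{j-1}$ by \eqref{E:almost}. Hence $\partial(\eta^{2c+1}w)=0$. Thus $\eta^{2c+1}w$ comes from $E_G^1(Y_{j-1})$, and $\eta^{3c+1}w=0$.

(b) If $w\in E_G^0(Y_j)$, then $\partial(\eta^cw)=0$. So $\eta^cw$ comes from $E_G^0(Y_{j-1})$, and $\eta^{2c}w$ comes from $A$.

(c) The image of $z$ in $E_G^0(Y_{j-1})$ has the form $e_jw$, and $\eta^cw$ is the image of some $b\in A$. Then $\eta^c(\eta^cz-e_jb)\in I_{j-1}$, so $\eta^{2c}z\in I_j$.
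\end{proof}

\begin{proof}[Proof of Theorem \ref{T:BU}]
Put $M=m+m'$. If the map has no zero, the Euler class $\eta^N(h_0\cdots h_k)^{m'}$ of its target vanishes in $E_G^0(Y^M)$. Lemmas \ref{L:gysin} and \ref{L:eta} give
\[ p^{N+3^{k+1}}(h_0\cdots h_k)^{m'}\in(h_0^M,\ldots,h_k^M)\quad\text{in }R. \]
Each $h_j$ is a nonzerodivisor modulo any positive powers of the others. Cancelling the factors $h_j^{m'}$ one at a time gives $p^{N+3^{k+1}}\in(h_0^m,\ldots,h_k^m)$. By Lemma \ref{L:power}, $N>\kappa$, a contradiction.
\end{proof}

We will use the theorem in the following form.

\begin{definition}
A {\bf test function} is a continuous $f:V^m\to\CC$ with $f(\theta\bx)=f(\bx)$ for all $\theta\in\TT$. A tuple $\bx$ is {\bf balanced} for $f$ if $f(\delta\bx)$ is the same for all $\delta\in\Gamma$.
\end{definition}

\begin{corollary}\label{C:balanced}
Let $\mathcal B$ be the set of tuples in $S(V^m)$ that are balanced for each of $N\le\kappa$ given test functions.
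\begin{enumerate}
\item If $r_0,\ldots,r_k>0$ and $\sum r_j^2=1$, then some $\bx\in\mathcal B$ has block norms $r_0,\ldots,r_k$.
\item If $\psi:S(V^m)\to V^m$ is continuous, equivariant and nowhere zero on $\mathcal B$, then $\psi(\bx)$ has trivial stabilizer for some $\bx\in\mathcal B$.
\end{enumerate}
\end{corollary}

\begin{proof}
A test function $f$ gives an equivariant map to $W$, sending $\bx$ to the class of $(f(\delta\bx))_{\delta\in\Gamma}$. So $\mathcal B$ is the zero set of an equivariant map $s:S(V^m)\to W^{\oplus N}$. Part (1) is Theorem \ref{T:BU} with $m'=0$, after rescaling the spheres.

For (2), scale $\psi$ so that $\|\psi\|^2>k+1$ on the compact set $\mathcal B$. Extend $s$ and $\psi$ to $V^m$ so that they are positively homogeneous of degree one. By Theorem \ref{T:BU} with $m'=m$, the map
\[ (\bx,\bx')\mapsto\big(s(\bx),\ \bx'-\psi(\bx)\big) \]
has a zero on $Y^{2m}\subset V^m\oplus V^m$. There $\bx\ne0$, $\bx/\|\bx\|\in\mathcal B$ and $k+1\ge\|\bx'\|^2>(k+1)\|\bx\|^2$. So $\|\bx\|<1$. Every block of $(\bx,\bx')$ has norm one, so every block of $\bx'=\psi(\bx)$ is nonzero.
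\end{proof}

\section{List Phaseless Reconstruction}\label{s:phaseless}

In this section we prove Theorem \ref{T:main}. We begin with the lower bound. The ambiguous signals can be chosen a fixed distance apart, so allowing a small reconstruction error does not avoid it.

\begin{theorem}\label{T:lower}
Let $f:\CC^m\to\RR^n$ be continuous, with $f(\theta x)=f(x)$ for all $\theta\in\TT$. If $\lceil n/2\rceil+q\le\kappa(m,q)$, then $f$ takes the same value at $q$ unit vectors $x_\gamma$ which satisfy
\[ |\langle x_\gamma,x_{\gamma'}\rangle|\le1-\frac{2-2\cos(\pi/p)}{k+1}\quad\text{for all }\gamma\ne\gamma'. \]
There are also sets of $q$ pairwise inequivalent unit vectors, of arbitrarily small diameter, on which $f$ is constant.
\end{theorem}

\begin{proof}
Group the coordinates of $f(x_0)$ in pairs to get $\lceil n/2\rceil$ complex test functions. Add the $q$ test functions $\langle x_\delta,x_0\rangle$, $\delta\in\Gamma$. Let $\bx$ be given by Corollary \ref{C:balanced}(1). Then $f(x_\gamma)$ and $\langle x_{\gamma+\delta},x_\gamma\rangle$ do not depend on $\gamma$. Averaging the latter over $\gamma$ gives
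\begin{equation}\label{E:gram}
\langle x_{\gamma+\delta},x_\gamma\rangle=\sum_{a\in\Gamma}\chi_a(\delta)\|y_a\|^2.
\end{equation}
Taking $\delta=0$ shows that each $x_\gamma$ is a unit vector. For $\delta\ne0$, the sum has modulus less than one, by \eqref{E:block} and $y_0\ne0$. So the $x_\gamma$ are pairwise inequivalent. If $r_0$ is close to one, they are all close to $y_0$, which proves the last claim.

Now take $r_j^2=1/(k+1)$ for all $j$. With $j$ as in \eqref{E:block}, the blocks $0$ and $j$ together contribute $\sum_{a\in D_j}(1+\chi_a(\delta))\|y_a\|^2$ to \eqref{E:gram}. This has modulus at most $2\cos(\pi/p)/(k+1)$. The other blocks contribute at most $(k-1)/(k+1)$ in modulus.
\end{proof}

The matching upper bound is a routine dimension count in the manner of \cite{BCE}.

\begin{proposition}\label{P:generic}
For every $L\ge1$, a generic family of $n\ge(2+2/L)m$ vectors does $L$-list phaseless reconstruction in $\CC^m$.
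\end{proposition}

\begin{proof}
We may assume that $\Phi$ spans. Then pairwise inequivalent vectors satisfying \eqref{E:equal} are nonzero and pairwise non-parallel. We count such tuples up to their individual phases and a common positive factor. In each case we show that the families admitting one form a semialgebraic set of real dimension less than $2mn$.

\medskip\noindent{\bf Case 1}: $x_0,\ldots,x_L$ are linearly independent.

The tuples form a set of dimension $(L+1)(2m-1)-1$. For a fixed tuple, \eqref{E:equal} confines each $\phi_i$ to a set of codimension $L$. This suffices, because $Ln\ge2m(L+1)$.

\medskip\noindent{\bf Case 2}: After reordering, $x_0=\sum_{j=1}^rc_jx_j$, where $x_1,\ldots,x_r$ are independent, $r\ge2$ and all $c_j\ne0$.

The tuples $(x_0,\ldots,x_r)$ form a set of dimension $2rm+r-2$. Fix one, and use $w_j=\langle x_j,\phi_i\rangle$, $1\le j\le r$, as $r$ of the coordinates of $\phi_i$. The conditions $|w_1|=\cdots=|w_r|$ define a cone over a torus, of codimension $r-1$. On this torus the real analytic function $|\sum c_jw_j|^2$ is not constant, because $c_1c_2\ne0$. So each $\phi_i$ is confined to a set of codimension at least $r$. This suffices, because $rn\ge r(2m+1)$.
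\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Put $q=L+1$. Then $2\kappa=(2+2/L)m-O_L(\log m)$. The lower bound is Theorem \ref{T:lower}, which applies in particular to $f(x)=(|\langle x,\phi_i\rangle|)_{i=1}^n$ and to norms of projections. The upper bound is Proposition \ref{P:generic}.
\end{proof}

We may also fix the redundancy and ask for the shortest list.

\begin{corollary}\label{C:size}
Let $0<\epsilon<2$ and let $m$ be sufficiently large. Let $L_{\min}$ be the least $L$ for which some $\lceil(2+\epsilon)m\rceil$ vectors do $L$-list phaseless reconstruction in $\CC^m$. Then
\[ q\le L_{\min}\le\lceil2/\epsilon\rceil, \]
where $q$ is the largest prime power not exceeding $\lceil2/\epsilon\rceil$. Both bounds are $(2+o(1))/\epsilon$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
The upper bound is Proposition \ref{P:generic}. Since $\epsilon<2/(q-1)$, Theorem \ref{T:main} rules out $L\le q-1$. The last claim follows from the prime number theorem.
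\end{proof}

Theorem \ref{T:lower} and Proposition \ref{P:generic} also give the answer to \cite[Question 1.9]{BK} announced in the introduction.

\begin{corollary}
Let $q$ be a prime power. The least $n$ for which some continuous map $\CC P^d\to\RR^n$ has no $q$ distinct points with the same image is $2dq/(q-1)+O_q(\log d)$. The same holds if only sets of $q$ points of sufficiently small diameter are forbidden.
\end{corollary}

\begin{proof}
Given such a map $g$, apply Theorem \ref{T:lower} to $f(x)=\|x\|\,g([x])$ on $\CC^{d+1}$, with $f(0)=0$. Conversely, restrict the magnitudes of a generic frame to unit vectors.
\end{proof}

\section{List Phase Retrieval and Weak Phase Retrieval}\label{s:weak}

In this section we return to the question of \cite{BCGJT}: how much is saved if only the phases are wanted?

\subsection{Real Case}
Here the obstruction is elementary, and we include it for comparison. Sums of codewords with disjoint supports are used in the same way for list recovery of linear codes; see \cite{CZ,BCDZ}. The only extra step is to make the signs differ.

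\begin{proposition}
Let $r\ge2$ and $n\ge m$, with $(r-1)n\le rm-r(r+1)/2$. Then no $n$ vectors in $\RR^m$ do $(2^{r-1}-1)$-list weak phase retrieval.
\end{proposition}

\begin{proof}
By hypothesis, $\{1,\ldots,n\}$ can be partitioned into sets $I_1,\ldots,I_r$ with $|I_j|\ge n-m+j$. The space $X_j=\{\phi_i:i\notin I_j\}^\perp$ has dimension at least $j$. Choose successively $u_j\in X_j$ and a coordinate $l_j$ such that $u_j$ vanishes at $l_1,\ldots,l_{j-1}$ and $u_j(l_j)>\sum_{i<j}|u_i(l_j)|$.

Each $\phi_i$ is orthogonal to all but at most one of the $u_j$. So the $2^{r-1}$ vectors $u_1\pm u_2\pm\cdots\pm u_r$ have the same measurements. The sign of such a vector at $l_j$ is the sign chosen for $u_j$. Hence no two of them weakly have the same phase.
\end{proof}

For $r=2$ this is the bound $2m-2$ of \cite{BCGJT}. In general it shows that $(1+\epsilon)m$ real vectors force lists of size exponential in $1/\epsilon$ when $m$ is large. In contrast, $(2+\epsilon)m$ complex vectors allow lists of size $\lceil2/\epsilon\rceil$.

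\subsection{Complex Case}
The signals in Theorem \ref{T:lower} might differ only in the moduli of their coordinates. We use the second part of Corollary \ref{C:balanced} to force their phases apart.

\begin{theorem}\label{T:phases}
Let $L+1=p$ be prime, let $m\ge2$, and let $\Phi$ consist of $n$ vectors in $\CC^m$.
\begin{enumerate}
\item If $\Phi$ does $L$-list phase retrieval, then $n\ge\big(2+\frac2L\big)m-O_L(\log m)$.
\item If $\Phi$ does $L$-list weak phase retrieval, then $n\ge\big(2+\frac2{L(L+1)}\big)m-O_L(\log m)$.
\end{enumerate}
\end{theorem}

Part (1) is sharp up to the logarithmic term by Proposition \ref{P:generic}. A list can always be lengthened, so (2) gives a bound $(2+c_L)m$ with $c_L>0$ for every $L$ and all large $m$. For (2) we need a lemma, whose second half is a standard argument.

\begin{lemma}\label{L:finite}
If $m\ge2$ and $\Phi$ does $L$-list weak phase retrieval in $\CC^m$, then only finitely many matrices $xx^*$ produce any given measurements.
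\end{lemma}

\begin{proof}
Suppose that $\Phi$ fails the complement property, with vectors $u,v$. We may take them independent: if they are parallel, then $u\perp\Phi$ and $v$ can be replaced by any vector. The measurements of $u+zv$ depend only on $|z|$. For two suitable coordinates $l,l'$, the ratio $(u+zv)(l)/(u+zv)(l')$ is a M\"obius function of $z$. On a circle $|z|=r$ missing its zero and its pole, its phase takes infinitely many values. This gives infinitely many signals with the same measurements, no two of which weakly have the same phase, a contradiction.

So $\Phi$ has the complement property. Hence the linear map $X\mapsto(\phi_i^*X\phi_i)_{i=1}^n$ kills no complex matrix of rank one. By compactness, its fibers on the cone of matrices of rank at most one are bounded. They are complex affine varieties, so they are finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:phases}]
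Here $k=1$ and $\Gamma=\FF_p$. The function
\[ \rho(x,y)=\sum_{l=1}^m|x(l)||y(l)|-|\langle x,y\rangle| \]
vanishes exactly when $x$ and $y$ weakly have the same phase. Take the test functions from the proof of Theorem \ref{T:lower}, for the magnitudes given by $\Phi$, together with $\rho(x_\delta,x_0)$ for $\delta\in\Gamma$. These are $\lceil n/2\rceil+2p$ functions, and we will add more below. Define a continuous equivariant map $\psi$ by
\[ \psi(\bx)_\gamma(l)=\ph\big(x_\gamma(l)\big)\,\min_{\gamma'\in\Gamma}|x_{\gamma'}(l)|. \]
Then $\psi(\bx)\ne0$ exactly when all the $x_\gamma$ are nonzero at a common coordinate.

Let $\bx\in S(V^m)$ be balanced, with $\psi(\bx)\ne0$. Under either hypothesis, two of its members weakly have the same phase. By balance, there is a $\delta\ne0$ such that $x_{\gamma+\delta}$ and $x_\gamma$ weakly have the same phase for every $\gamma$. Their supports meet, so the factor $\theta$ relating their phases is $\ph\langle x_{\gamma+\delta},x_\gamma\rangle$. This does not depend on $\gamma$. Thus $\psi(\bx)_{\gamma+\delta}=\theta\psi(\bx)_\gamma$ for all $\gamma$, and $\psi(\bx)$ has nontrivial stabilizer.

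Suppose we can add $N'$ test functions so that $\psi\ne0$ at every balanced tuple in $S(V^m)$. Corollary \ref{C:balanced}(2) then gives
\begin{equation}\label{E:count}
\lceil n/2\rceil+2p+N'>\kappa(m,p).
\end{equation}

(1) Add the functions
\[ \sigma_{t,\delta}(\bx)=\sum_{l=1}^m\prod_{i=0}^t|x_{i\delta}(l)|,\qquad 0\le t\le p-1,\quad\delta\ne0. \]
Let $\bx\in S(V^m)$ be balanced. After a shift, $x_0$ and $x_\delta$ have the same phase for some $\delta\ne0$, and hence the same support. We have $\sigma_{0,\delta}(\bx)>0$, since $x_0$ is a unit vector. If $t<p-1$ and $\sigma_{t,\delta}(\bx)>0$, then $\sigma_{t,\delta}(\delta\bx)>0$. So $x_\delta,\ldots,x_{(t+1)\delta}$ are nonzero at a common coordinate. Then $x_0$ is nonzero there too, and $\sigma_{t+1,\delta}(\bx)>0$. By induction $\sigma_{p-1,\delta}(\bx)>0$, that is, $\psi(\bx)\ne0$. So \eqref{E:count} holds with $N'\le p^2$, which proves (1).

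(2) Put $\pi(\bx)=(x_\gamma x_\gamma^*)_{\gamma\in\Gamma}$. Let $K$ be the semialgebraic set of all $\pi(\bx)$ such that $\bx\in S(V^m)$, the $x_\gamma$ have the same measurements, and $\psi(\bx)=0$. For such a tuple, some $x_\gamma$ has at least $m/p$ zero coordinates. By Lemma \ref{L:finite}, the matrix $x_\gamma x_\gamma^*$ determines $\pi(\bx)$ up to finitely many choices. Hence
\[ \dim K<2(m-m/p)=2(p-1)\frac mp. \]

The $p$ shifts of a point of $K$ are distinct. Otherwise all the $x_\gamma$ would be equivalent and $\psi(\bx)$ would be nonzero. Complex-valued polynomials of degree less than $p$ in the real coordinates of $\pi(\bx)$ are test functions, and they take arbitrary values at $p$ distinct points. So balance at a given point of $K$ is a condition of real codimension $2(p-1)$ on such a polynomial. By a dimension count, no point of $K$ is balanced for all of $N'=\lceil m/p\rceil$ generic polynomials. Now \eqref{E:count} gives
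\[ n\ge\frac{2pm}{p-1}-\frac{2m}p-O_p(\log m)=2m+\frac{2m}{p(p-1)}-O_p(\log m).\qedhere \]
\end{proof}

\section{Illustrative Examples}\label{s:examples}

In this section we work out the first cases of our results and indicate their limits.

\begin{example}
For large $m$, Corollary \ref{C:size} gives the exact list size of the best frames in $\CC^m$ at each fixed redundancy in the following ranges:
\[
\begin{array}{c|ccccc}
\text{redundancy}&[3,4)&[\frac83,3)&[\frac52,\frac83)&[\frac{12}5,\frac52)&[\frac{16}7,\frac73)\\[2pt]\hline
L_{\min}&2&3&4&5&7
\end{array}
\]
\end{example}

The next example shows why we work in characteristic zero.

\begin{example}
Let $q=4$ and $m=1024$, so that $P=(Z_1-Z_0)(Z_2-Z_0Z_1)$. Modulo $2$, the power $P^m$ already lies in $(Z_0^m,Z_1^m,Z_2^m)$. So the same argument in mod $2$ cohomology stops at $n=2m=2048$. On the other hand $\kappa(1024,4)>1312$. By Theorem \ref{T:lower}, any $2616$ vectors in $\CC^{1024}$ give the same measurements to four inequivalent signals. By Proposition \ref{P:generic}, a generic family of $2731$ vectors never does.
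\end{example}

\begin{remark}
Two questions remain open. If $L+1$ is not a prime power, our lower bound is the one for the next prime power. In the first such case, $L=5$, the minimal number lies between $7m/3-O(\log m)$ and $\lceil12m/5\rceil$. Also, we do not know whether the term $2/(L(L+1))$ in Theorem \ref{T:phases}(2) can be raised to $2/L$ for $L\ge2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} M. F. Atiyah and F. Hirzebruch, \emph{Quelques th\'eor\`emes de non-plongement pour les vari\'et\'es diff\'erentiables}, Bull. Soc. Math. France 87 (1959), 383--396.

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{BK} P. V. M. Blagojevi\'c and R. Karasev, \emph{Local multiplicity of continuous maps between manifolds}, arXiv:1603.06723.

\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018.

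\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. 436 (2016), 131--137.

\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang, \emph{Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities}, arXiv:2510.13775.

\bibitem{CA} P. G. Casazza and F. Akrami, \emph{Classifying weak phase retrieval}, arXiv:2301.03520.

\bibitem{CZ} Y. Chen and Z. Zhang, \emph{Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds}, Proc. STOC 2025.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015), 346--356.

\bibitem{Da} D. M. Davis, \emph{A strong non-immersion theorem for real projective spaces}, Ann. of Math. 120 (1984), 517--528.

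\bibitem{Dr} V. G. Drinfeld, \emph{Elliptic modules}, Math. USSR-Sb. 23 (1974), 561--592.

\bibitem{FH} E. Fadell and S. Husseini, \emph{An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems}, Ergodic Theory Dynam. Systems 8$^*$ (1988), 73--85.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{HKR} M. J. Hopkins, N. J. Kuhn and D. C. Ravenel, \emph{Generalized group characters and complex oriented cohomology theories}, J. Amer. Math. Soc. 13 (2000), 553--594.

\bibitem{Ka} R. N. Karasev, \emph{Multiplicity of continuous maps between manifolds}, arXiv:1002.0660.

\bibitem{Lu} J. Lubin, \emph{Finite subgroups and isogenies of one-parameter formal Lie groups}, Ann. of Math. 85 (1967), 296--302.

\bibitem{Oz} M. \"Ozaydin, \emph{Equivariant maps for the symmetric group}, preprint, 1987.

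\bibitem{Re} C. Rezk, \emph{Notes on the Hopkins--Miller theorem}, Contemp. Math. 220 (1998), 313--366.

\bibitem{St} N. P. Strickland, \emph{Finite subgroups of formal groups}, J. Pure Appl. Algebra 121 (1997), 161--208.

\bibitem{Xu} Z. Xu, \emph{The minimum number of measurements for almost-everywhere complex phase retrieval}, arXiv:2608.15003.

\end{thebibliography}

\end{document}
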